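\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\limn{\lim_{n\to\infty}}
\def\limsupn{\limsup_{n\to\infty}}
\def\liminfn{\liminf_{n\to\infty}}

\begin{document}

\begin{center}
{\large\bf A short convergence proof for the finite element approximation\\
of TV-regularized source identification}

\vspace{0.3cm}
Claude. Autonomous unpublished manuscript
\end{center}

\vspace{0.3cm}

{\small\noindent{\bf Abstract:}
We consider the reconstruction of the source $f$ in the coercive elliptic problem
\[
-\nabla\cdot(\alpha\nabla u)+\beta u=f \ \text{ in }\Omega,\qquad
\alpha\nabla u\cdot\vec n+\sigma u=j \ \text{ on }\partial\Omega,
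\]
on a bounded Lipschitz polyhedron, from values of $u$ on a part of the boundary. The source obeys constant pointwise bounds, its total variation is penalized with a weight $\rho$, and linear finite elements on shape-regular meshes of size $h$ are used. We give short proofs of the three convergence theorems of Hinze and Quyen for this method. For fixed $\rho$, discrete minimizers converge along a subsequence to a continuous minimizer. If the exact data come from an admissible source, $\rho\to0$, $h/\rho\to0$, and the noise and the finite element errors of the exact states are $o(\sqrt\rho)$, they converge along a subsequence to a source of least total variation. Here $h/\rho\to0$ replaces the original hypothesis $h|\log h|/\rho\to0$. Both results follow from one comparison with a source smoothed by the heat kernel for the time $\sqrt{h\rho}$. The smoothing error is measured in the state, so no quantitative approximation theory for $BV$ functions is needed. Finally, on a fixed mesh and under the original step size condition, the primal-dual iteration converges to a discrete minimizer, and its squared increments are $\mathcal O(1/n)$.
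}

\section{Introduction}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected polyhedral domain with Lipschitz boundary and outer normal $\vec n$, and let $\Gamma\subset\partial\Omega$ be relatively open. This note concerns the recovery of $f$ in
\begin{equation}\label{pde}
\begin{aligned}
-\nabla\cdot(\alpha\nabla u)+\beta u&=f \quad\text{in }\Omega,\\
\alpha\nabla u\cdot\vec n+\sigma u&=j \quad\text{on }\partial\Omega
\end{aligned}
\end{equation}
from an approximation $z\in L^2(\Gamma)$ of $g^\dag:=u_{|\Gamma}$. The matrix $\alpha\in L^\infty(\Omega)^{d\times d}$ is symmetric and uniformly elliptic, $\beta\in L^\infty(\Omega)$ and $\sigma\in L^\infty(\partial\Omega)$ are nonnegative, and $j\in H^{-1/2}(\partial\Omega)$.

We write $(\cdot,\cdot)_S$ and $\|\cdot\|_S$ for the scalar product and norm of $L^2(S)$, $\|\cdot\|_{1,\Omega}$ for the norm of $H^1(\Omega)$, and $\|\cdot\|_\infty$ for the norm of $L^\infty(\Omega)$. Put
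\[
a(u,v):=(\alpha\nabla u,\nabla v)_\Omega+(\beta u,v)_\Omega+(\sigma u,v)_{\partial\Omega}.
\]
We assume that one of two cases holds. Either $\beta$ or $\sigma$ has a positive lower bound, and then $V:=H^1(\Omega)$; or $\beta=\sigma=0$, and then $V:=\{v\in H^1(\Omega)\mid (v,1)_\Omega=0\}$. In both cases there are $c_1,c_\gamma>0$ with
\begin{equation}\label{coer}
c_1\|v\|_{1,\Omega}^2\le a(v,v),\qquad \|v\|_{\partial\Omega}\le c_\gamma\|v\|_{1,\Omega}\qquad\text{for all }v\in V.
\end{equation}
The state $u(f)\in V$ of a source $f\in L^2(\Omega)$ is the unique solution of
\begin{equation}\label{weak}
a(u(f),v)=(f,v)_\Omega+\langle j,v\rangle\qquad\text{for all }v\in V.
\end{equation}

Fix real numbers $\underline f\le\overline f$ and let $F_{ad}:=\{f\in BV(\Omega)\mid \underline f\le f\le\overline f\text{ a.e.}\}$. For $\rho>0$, Hinze and Quyen \cite{HQ} study the problem
\[
\min_{f\in F_{ad}}J(f),\qquad J(f):=\frac12\|u(f)-z\|_\Gamma^2+\rho\,TV(f),\tag{$\mathcal P$}
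\]
and its discretization
\[
\min_{f\in F^h_{ad}}J^h(f),\qquad J^h(f):=\frac12\|u^h(f)-z\|_\Gamma^2+\rho\,TV(f).\tag{$\mathcal P^h$}
\]
Here $F_{ad}^h$ consists of the continuous piecewise linear elements of $F_{ad}$ on a mesh of size $h$, and $u^h$ is the Galerkin approximation of $u$. Their main results are Theorems 3.1, 3.5 and 4.9 of \cite{HQ}. The first two give subsequential convergence of the discrete minimizers, for fixed $\rho$ and for suitably coupled $\rho,h\to0$ with vanishing noise. The third treats a primal-dual method for $(\mathcal P^h)$.

The difficulty in the first two theorems is to find discrete competitors with almost the right total variation and a small misfit. In \cite{HQ} they are taken from \cite[Lemma 4.6]{HKT}, which approximates $f\in F_{ad}$ in $F^h_{ad}$ with convergent total variation and $L^1$ error $\mathcal O(h|\log h|)$. Results of this kind rest on quantitative estimates for a smoothing $f_\varepsilon$ of $f$, namely
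\begin{equation}\label{old}
\|f_\varepsilon-f\|_{L^1}\le C\varepsilon\,TV(f),\quad
TV(f_\varepsilon)\le(1+C\varepsilon)TV(f),\quad
\|D^2f_\varepsilon\|_{L^1}\le C\varepsilon^{-1}TV(f).
\end{equation}
These are proved for star-shaped domains in \cite[Proposition 2.1]{BNS}; see also \cite[Lemma 10.1]{Ba15} and \cite[Lemma 3.2]{FX}. One then needs interpolation estimates in $W^{2,1}$ and a passage from $L^1$ to $L^2$.

Our proof uses none of the estimates \eqref{old}. We smooth with the heat kernel for a time $t$, interpolate, and bound derivatives in the maximum norm, using only that $f$ is bounded. Interpolation then changes the total variation by $\mathcal O(h/t)$, so we need $t\gg h$. So much smoothing may cause an $L^2$ error in the source that is too large. The state, however, sees the source only as a functional on $H^1(\Omega)$, and Green's formula shows that it changes by $\mathcal O(\sqrt t)$. The misfit is squared, so it suffices that $t\ll\rho$. The choice $t=\sqrt{h\rho}$ meets both demands whenever $h/\rho\to0$.

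Smoothing followed by interpolation is the usual construction in this subject, and we take it from the works above and from \cite{Ba12,GJL,Ro,FR}. For fixed $\rho$ a density argument without rates is already enough, as in Gehre, Jin and Lu \cite{GJL}. Rondi \cite{Ro} and Felisi and Rondi \cite{FR} treat coupled limits for the conductivity problem. The passage from competitors to minimizers is the standard one of regularization theory and $\Gamma$-convergence \cite{AV,Ro}, and the heat kernel estimates are classical. What we add is the observation that, once the error is measured in the state, maximum norm bounds suffice for the full range of parameters in \cite{HQ}.

The algorithm of \cite{HQ} goes back to \cite{CP,Ba12,TY}. We keep its interpretation as a proximal point method in a modified scalar product, due to He and Yuan \cite{HY} and used in \cite{TY,HQ}, and the classical monotonicity of the increments \cite{BL}. Convergence of the whole sequence for such schemes is known \cite{Co,Vu}. The usual proof compares the iterates with a saddle point, whose existence \cite{HQ} obtains from subdifferential calculus. We compare them with their own mean, an idea from nonlinear ergodic theory \cite{Bai} (see also \cite{Rou} for firmly nonexpansive sequences). The saddle point then comes out of the proof.

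Theorems \ref{fixed}, \ref{coupled} and \ref{alg} below contain Theorems 3.1, 3.5 and 4.9 of \cite{HQ}, respectively. No lemma of \cite{HQ} or \cite{HKT} is used. Apart from basic Sobolev space theory, we rely on the textbook facts in Lemma \ref{bv}, nodal interpolation of smooth functions, and C\'ea's lemma.

We close with the definition of the total variation, which is the one in \cite{HQ}:
\[
TV(f):=\sup\Big\{\int_\Omega f\operatorname{div}\Phi\ \Big|\ \Phi\in C_c^1(\Omega)^d,\ \max_i\|\Phi_i\|_\infty\le1\Big\},
\]
and $BV(\Omega):=\{f\in L^1(\Omega)\mid TV(f)<\infty\}$. Thus $TV(f)=\sum_{i=1}^d|D_if|(\Omega)$, where the measures $D_if$ are the distributional derivatives of $f$. As a supremum of continuous functionals, $TV$ is lower semicontinuous on $L^1(\Omega)$.

\section{Preliminaries}

The following facts are Theorem 3.23, Proposition 3.21 (with Definition 3.20) and Theorem 3.9 of \cite{AFP}. The first two hold on every bounded Lipschitz domain. None involves a mesh or a rate of approximation.

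\begin{lemma}[\cite{AFP}]\label{bv}
(i) Every sequence bounded in $L^1(\Omega)$ and of bounded total variation has a subsequence converging in $L^1(\Omega)$.

(ii) Every $f\in BV(\Omega)$ has an extension $w\in BV(\R^d)$ with $|Dw|(\partial\Omega)=0$.

(iii) If $U\subset\R^d$ is open and $w\in BV(U)$, there are $w_k\in C^\infty(U)$ with $w_k\to w$ in $L^1(U)$ and $\int_U|\nabla w_k|\to|Dw|(U)$.
\end{lemma}

The extension can be made to respect the pointwise bounds.

\begin{lemma}\label{ext}
Every $f\in F_{ad}$ has an extension $\widetilde f:\R^d\to[\underline f,\overline f]$ for which $\lambda:=\sum_i|D_i\widetilde f|$ is a finite measure with $\lambda(\partial\Omega)=0$ and $\lambda(\Omega)=TV(f)$.
\end{lemma}

\begin{proof}
Take $w$ from Lemma \ref{bv}(ii) and truncate it: $\widetilde f:=\phi\circ w$, where $\phi(s):=\min\{\overline f,\max\{\underline f,s\}\}$. Then $\widetilde f=f$ in $\Omega$. Since $\phi$ is $1$-Lipschitz, Lemma \ref{bv}(iii) and lower semicontinuity give $|D\widetilde f|(U)\le|Dw|(U)$ for every open $U$. By outer regularity $|D\widetilde f|\le|Dw|$ as measures, and the claims follow.
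\end{proof}

\section{Discretization and convergence}

Let $(\mathcal T^h)_h$ be a shape-regular family of conforming simplicial meshes of $\overline\Omega$, with elements of diameter at most $h$. Let $\mathcal V_1^h$ be the space of continuous piecewise linear functions and $F^h_{ad}:=F_{ad}\cap\mathcal V^h_1$. For $f\in L^2(\Omega)$, define $u^h(f)\in V^h:=V\cap\mathcal V_1^h$ by \eqref{weak} with $V^h$ in place of $V$. Problem $(\mathcal P^h)$ has a minimizer, because $F_{ad}^h$ is nonempty and compact and $J^h$ is continuous on it. The letter $C$ denotes constants that depend only on $\Omega$, $c_1$, $c_\gamma$, $\underline f$, $\overline f$ and the shape regularity.

The nodal interpolant $I^h$ preserves constant pointwise bounds. For $w\in C^2(\overline\Omega)$ it satisfies \cite[\S3.1]{Ci}
\begin{equation}\label{interp}
\|I^hw-w\|_\infty\le Ch\|\nabla w\|_\infty,\qquad
\|\nabla(I^hw-w)\|_\infty\le Ch\|D^2w\|_\infty .
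\end{equation}
By C\'ea's lemma, \eqref{interp} and the density of smooth functions (subtract mean values if $\beta=\sigma=0$),
\begin{equation}\label{cea}
\chi_f^h:=\|u^h(f)-u(f)\|_{1,\Omega}\to0\quad\text{as }h\to0,\text{ for each }f\in L^2(\Omega).
\end{equation}
Testing the discrete equations with $u^h(f)-u^h(g)$ and using \eqref{coer} gives
\begin{equation}\label{stab}
c_1\|u^h(f)-u^h(g)\|_{1,\Omega}\le\sup_{\|v\|_{1,\Omega}\le1}(f-g,v)_\Omega\le\|f-g\|_\Omega .
\end{equation}

We begin with the case of a fixed regularization parameter.

\begin{theorem}\label{fixed}
Fix $\rho>0$ and $z\in L^2(\Gamma)$. Let $h_n\to0$ and let $f_n$ be any minimizer of $(\mathcal P^{h_n})$. Then there is a minimizer $f$ of $(\mathcal P)$ such that, along a subsequence,
\[
f_n\to f\ \text{ in }L^r(\Omega)\text{ for all }1\le r<\infty,\qquad TV(f_n)\to TV(f).
\]
If $(\mathcal P)$ has only one minimizer, this holds for the whole sequence.
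\end{theorem}

The next three lemmas serve for both theorems of this section. The first is the main step.

\begin{lemma}\label{heat}
For each $f\in F_{ad}$ there is a function $\omega_f$ with $\omega_f(t)\to0$ as $t\to0$ such that, whenever $0<h\le t$, some $f_t^h\in F_{ad}^h$ satisfies
\[
\|u^h(f_t^h)-u^h(f)\|_{1,\Omega}\le C\sqrt t,\qquad
TV(f^h_t)\le TV(f)+\omega_f(t)+C\,\frac ht .
\]
\end{lemma}

\begin{proof}
Let $\widetilde f$ and $\lambda$ be as in Lemma \ref{ext}, let $G_t(x):=(4\pi t)^{-d/2}e^{-|x|^2/(4t)}$, and set
\[
w_t:=G_t*\widetilde f,\qquad f_t^h:=I^hw_t .
\]
Both operations preserve the bounds, so $f_t^h\in F_{ad}^h$. Since $\widetilde f$ is bounded and $\|D^kG_t\|_{L^1(\R^d)}$ is a constant multiple of $t^{-k/2}$,
\begin{equation}\label{sup}
\|\nabla w_t\|_\infty\le Ct^{-1/2},\qquad \|D^2w_t\|_\infty\le Ct^{-1}.
\end{equation}

\emph{The state.} We have $\partial_sw_s=\Delta w_s$, and $w_s\to f$ in $L^2(\Omega)$ as $s\to0$. For $\|v\|_{1,\Omega}\le1$, Green's formula, the trace inequality and \eqref{sup} give
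\[
(w_t-f,v)_\Omega=\int_0^t\Big[(\nabla w_s\cdot\vec n,v)_{\partial\Omega}-(\nabla w_s,\nabla v)_\Omega\Big]ds
\le C\int_0^t\frac{ds}{\sqrt s}\le C\sqrt t .
\]
Moreover $\|f_t^h-w_t\|_\infty\le Ch/\sqrt t\le C\sqrt t$ by \eqref{interp} and \eqref{sup}. The first claim now follows from \eqref{stab}.

\emph{The total variation.} By \eqref{interp} and \eqref{sup}, $TV(f_t^h)\le TV(w_t)+Ch/t$. From $\partial_iw_t=G_t*D_i\widetilde f$ and Fubini's theorem,
\[
TV(w_t)=\sum_i\int_\Omega|\partial_iw_t|\le\int_{\R^d}(G_t*\mathbf 1_\Omega)\,d\lambda=:TV(f)+\omega_f(t).
\]
The integrand lies in $[0,1]$ and tends to $\mathbf 1_\Omega$ at every point outside the $\lambda$-null set $\partial\Omega$. By dominated convergence the integral tends to $\lambda(\Omega)=TV(f)$.
\end{proof}

\begin{lemma}\label{compare}
Let $(\rho_n)_n$ be positive and bounded, let $h_n/\rho_n\to0$, and let $z_n\in L^2(\Gamma)$. Put
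\[
E_n(g):=\frac1{2\rho_n}\|u^{h_n}(g)-z_n\|_\Gamma^2,
\]
and let $f_n$ minimize $E_n+TV$ over $F_{ad}^{h_n}$. Then
\begin{equation}\label{key}
\limsupn\big(E_n(f_n)+TV(f_n)\big)\le\limsupn E_n(g)+TV(g)\qquad\text{for every }g\in F_{ad}.
\end{equation}
\end{lemma}

\begin{proof}
Let $t_n:=\sqrt{h_n\rho_n}$. Then $t_n\to0$ and $h_n/t_n=t_n/\rho_n=\sqrt{h_n/\rho_n}\to0$. For large $n$ we compare $f_n$ with the function $g^{h_n}_{t_n}$ of Lemma \ref{heat}. The triangle and trace inequalities give
\[
E_n(f_n)+TV(f_n)\le\Big(\sqrt{E_n(g)}+C\sqrt{t_n/\rho_n}\Big)^2+TV(g)+\omega_g(t_n)+C\frac{h_n}{t_n}.
\]
Let $n\to\infty$.
\end{proof}

\begin{lemma}\label{compact}
Let $h_n\to0$ and $f_n\in F_{ad}$ with $\sup_nTV(f_n)<\infty$. Then there is $f\in F_{ad}$ such that, along a subsequence,
\[
f_n\to f\text{ in }L^r(\Omega)\ \ (1\le r<\infty),\qquad TV(f)\le\liminfn TV(f_n),\qquad u^{h_n}(f_n)\to u(f)\text{ in }H^1(\Omega).
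\]
\end{lemma}

\begin{proof}
By Lemma \ref{bv}(i), a subsequence converges in $L^1(\Omega)$ and almost everywhere to some $f$. The pointwise bounds pass to $f$ and give convergence in every $L^r(\Omega)$. Lower semicontinuity gives the inequality for $TV$, so $f\in F_{ad}$. By \eqref{stab} and \eqref{cea},
\[
\|u^{h_n}(f_n)-u(f)\|_{1,\Omega}\le c_1^{-1}\|f_n-f\|_\Omega+\chi_f^{h_n}\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
Apply Lemma \ref{compare} with $\rho_n=\rho$ and $z_n=z$. In view of \eqref{cea}, inequality \eqref{key} says that $\limsup_nJ^{h_n}(f_n)\le J(g)$ for all $g\in F_{ad}$. In particular $TV(f_n)$ is bounded. Along the subsequence of Lemma \ref{compact} the misfits converge, and therefore
\[
J(f)\le\frac12\|u(f)-z\|_\Gamma^2+\rho\limsupn TV(f_n)\le J(g)\qquad\text{for all }g\in F_{ad}.
\]
So $f$ solves $(\mathcal P)$. Taking $g=f$ gives $\limsup_nTV(f_n)\le TV(f)$, hence $TV(f_n)\to TV(f)$. The argument applies to every subsequence, which proves the last assertion.
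\end{proof}

We now let the regularization parameter and the noise tend to zero. Assume that the exact data are attained, that is,
\[
\mathcal I(g^\dag):=\{f\in F_{ad}\mid u(f)_{|\Gamma}=g^\dag\}\ne\emptyset .
\]
A minimizer of $TV$ over $\mathcal I(g^\dag)$ is called a \emph{total variation-minimizing solution}.

\begin{theorem}\label{coupled}
Let $h_n,\delta_n,\rho_n$ be positive numbers with
\begin{equation}\label{rule}
\rho_n\to0,\qquad\frac{\delta_n}{\sqrt{\rho_n}}\to0,\qquad\frac{h_n}{\rho_n}\to0,\qquad
\frac{\chi^{h_n}_{\widehat f}}{\sqrt{\rho_n}}\to0\quad\text{for each }\widehat f\in\mathcal I(g^\dag).
\end{equation}
Let $\|z_n-g^\dag\|_\Gamma\le\delta_n$, and let $f_n$ be any minimizer of $\frac12\|u^{h_n}(f)-z_n\|_\Gamma^2+\rho_nTV(f)$ over $F_{ad}^{h_n}$. Then there is a total variation-minimizing solution $f^\dag$ such that, along a subsequence,
\[
f_n\to f^\dag\text{ in }L^r(\Omega)\ \ (1\le r<\infty),\qquad TV(f_n)\to TV(f^\dag),\qquad u^{h_n}(f_n)\to u(f^\dag)\text{ in }H^1(\Omega).
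\]
\end{theorem}

\begin{proof}
For $\widehat f\in\mathcal I(g^\dag)$ we have $E_n(\widehat f)\le(c_\gamma\chi_{\widehat f}^{h_n}+\delta_n)^2/(2\rho_n)\to0$. Hence \eqref{key} gives
\[
\limsupn\big(E_n(f_n)+TV(f_n)\big)\le TV(\widehat f).
\]
Thus $E_n(f_n)$ and $TV(f_n)$ are bounded. Pass to the subsequence of Lemma \ref{compact} and call its limit $f^\dag$. Since $z_n\to g^\dag$,
\[
\|u(f^\dag)-g^\dag\|_\Gamma^2=\limn2\rho_nE_n(f_n)=0,
\]
so $f^\dag\in\mathcal I(g^\dag)$. Furthermore
\begin{equation}\label{chain}
TV(f^\dag)\le\liminfn TV(f_n)\le\limsupn TV(f_n)\le TV(\widehat f)\qquad\text{for all }\widehat f\in\mathcal I(g^\dag).
\end{equation}
So $f^\dag$ minimizes $TV$ over $\mathcal I(g^\dag)$, and the choice $\widehat f=f^\dag$ gives $TV(f_n)\to TV(f^\dag)$.
\end{proof}

\begin{remark}
In \cite[Theorem 3.5]{HQ} the third condition of \eqref{rule} is $h_n|\log h_n|/\rho_n\to0$ with $h_n\to0$, which implies ours. The fourth condition is imposed there for arbitrary $\widehat f\in\mathcal I(g^\dag)$ and is used for all of them. It is enough to impose it for a single total variation-minimizing solution $\widehat f$, since the two ends of \eqref{chain} then agree.
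\end{remark}

\section{The primal-dual algorithm}

In this section $h$, $\rho$ and $z$ are fixed, and we omit the superscript $h$ on sources and dual variables. Let $\mathcal V_0^h$ be the space of piecewise constant functions and put
\[
\mathcal B_1:=\{p\in(\mathcal V_0^h)^d\mid\max_i\|p_i\|_\infty\le1\},\qquad\mathcal C:=F_{ad}^h\times\mathcal B_1 .
\]
The set $\mathcal C$ is compact and convex. Choosing $q_i=\operatorname{sign}\partial_ig$ shows that
\begin{equation}\label{dual}
TV(g)=\max_{q\in\mathcal B_1}(\nabla g,q)_\Omega\qquad\text{for }g\in\mathcal V_1^h .
\end{equation}
As in \cite{HQ}, a field $p$ acts on $\mathcal V_1^h$ by $g\mapsto(\nabla g,p)_\Omega$. Thus $p\in\partial TV(f)$ if $TV(g)-TV(f)\ge(\nabla(g-f),p)_\Omega$ for all $g\in\mathcal V_1^h$.

Let $K\xi:=(u^h(\xi)-u^h(0))_{|\Gamma}$. This map is linear, and $\|K\xi\|_\Gamma\le(c_\gamma/c_1)\|\xi\|_\Omega$ by \eqref{coer} and \eqref{stab}. The adjoint state $u_a^h(f)\in V^h$ is defined by $a(u_a^h(f),v)=(u^h(f)-z,v)_\Gamma$ for all $v\in V^h$. Testing with $v=u^h(\xi)-u^h(0)$ yields
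\begin{equation}\label{adj}
(u_a^h(f),\xi)_\Omega=(u^h(f)-z,K\xi)_\Gamma,\qquad\text{hence}\qquad
(u_a^h(f)-u_a^h(g),\xi)_\Omega=(K(f-g),K\xi)_\Gamma .
\end{equation}

\medskip\noindent{\bf Algorithm} (\cite{HQ}, following \cite{TY}){\bf.}
Let $\|\nabla\|:=\sup\{\|\nabla v\|_\Omega\mid v\in\mathcal V_1^h,\ \|v\|_\Omega=1\}$. Choose $\tau,\theta>0$ with
\begin{equation}\label{step}
\Big(\frac1\tau-\frac{c_\gamma^2}{c_1^2}\Big)\frac\theta\tau>\rho^2\|\nabla\|^2
\end{equation}
and a starting point $\mu_0=(f_0,p_0)\in F_{ad}^h\times(\mathcal V_0^h)^d$. For $n\ge1$ define $\mu_n=(f_n,p_n)\in\mathcal C$ by
\begin{align*}
f_n&:=\operatorname*{arg\,min}_{f\in F_{ad}^h}\Big\{(u_a^h(f_{n-1}),f)_\Omega+\rho(\nabla f,p_{n-1})_\Omega+\frac1{2\tau}\|f-f_{n-1}\|_\Omega^2\Big\},\\
p_n&:=\operatorname*{arg\,max}_{p\in\mathcal B_1}\Big\{\rho(\nabla(2f_n-f_{n-1}),p)_\Omega-\frac\theta{2\tau}\|p-p_{n-1}\|_\Omega^2\Big\}.
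\end{align*}

For $\mu=(f,p)$ and $\nu=(g,q)$ in $\mathcal V_1^h\times(\mathcal V_0^h)^d$ set
\begin{align*}
\langle A(\mu),\nu\rangle&:=(u_a^h(f),g)_\Omega+\rho(\nabla g,p)_\Omega-\rho(\nabla f,q)_\Omega,\\
(\mu,\nu)_B&:=\frac1\tau(f,g)_\Omega-(Kf,Kg)_\Gamma-\rho(\nabla g,p)_\Omega-\rho(\nabla f,q)_\Omega+\frac\theta\tau(p,q)_\Omega .
\end{align*}
The symmetric form $(\cdot,\cdot)_B$ is a scalar product. Indeed,
\[
(\mu,\mu)_B\ge\Big(\frac1\tau-\frac{c_\gamma^2}{c_1^2}\Big)\|f\|_\Omega^2-2\rho\|\nabla\|\,\|f\|_\Omega\|p\|_\Omega+\frac\theta\tau\|p\|_\Omega^2,
\]
and the right side is positive for $\mu\ne0$ by \eqref{step}. We denote the norm by $\|\cdot\|_B$.

\begin{lemma}\label{pairs}
The increments $e_n:=\mu_n-\mu_{n-1}$ satisfy, for all $n,k\ge1$ and $\nu\in\mathcal C$,
\begin{align}
\langle A(\mu_n),\nu-\mu_n\rangle+(e_n,\nu-\mu_n)_B&\ge0,\label{vi}\\
(e_n-e_k,\mu_n-\mu_k)_B&\le0.\label{pair}
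\end{align}
\end{lemma}

\begin{proof}
Write $e_n=(\varphi,\psi)$ and $\nu-\mu_n=(\xi,\eta)$. By \eqref{adj}, the optimality conditions for $f_n$ and $p_n$ read
\begin{align*}
(u_a^h(f_n),\xi)_\Omega-(K\varphi,K\xi)_\Gamma+\rho(\nabla\xi,p_n-\psi)_\Omega+\tfrac1\tau(\varphi,\xi)_\Omega&\ge0,\\
-\rho(\nabla(f_n+\varphi),\eta)_\Omega+\tfrac\theta\tau(\psi,\eta)_\Omega&\ge0 .
\end{align*}
Their sum is \eqref{vi}. Now take $\nu=\mu_k$ in \eqref{vi}, exchange $n$ and $k$, and add. Using \eqref{adj} again,
\[
(e_n-e_k,\mu_n-\mu_k)_B\le-\langle A(\mu_n)-A(\mu_k),\mu_n-\mu_k\rangle=-\|K(f_n-f_k)\|_\Gamma^2\le0.\qedhere
\]
\end{proof}

\begin{theorem}\label{alg}
Assume \eqref{step}.

(i) The whole sequence $(\mu_n)_n$ converges to a point $\mu_*=(f_*,p_*)\in\mathcal C$ with
\begin{equation}\label{opt}
\langle A(\mu_*),\nu-\mu_*\rangle\ge0\qquad\text{for all }\nu\in\mathcal C .
\end{equation}
Moreover $p_*\in\partial TV(f_*)$, and $f_*$ is a minimizer of $(\mathcal P^h)$.

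(ii) For all $n\ge0$,
\[
\|\mu_{n+1}-\mu_n\|_B^2\le\frac{\|\mu_0-\mu_*\|_B^2}{n+1}.
\]
Hence $\|\mu_{n+1}-\mu_n\|^2=\mathcal O(1/n)$ in every norm of $\mathcal V_1^h\times(\mathcal V_0^h)^d$.
\end{theorem}

\begin{proof}
(i) For every $\nu$ we have the identity
\begin{equation}\label{three}
2(e_n,\mu_n-\nu)_B=\|e_n\|_B^2+\|\mu_n-\nu\|_B^2-\|\mu_{n-1}-\nu\|_B^2 .
\end{equation}
Let $\overline\mu_N:=\frac1N\sum_{n=1}^N\mu_n\in\mathcal C$. Summing \eqref{pair} over $1\le n,k\le N$ gives $2N\sum_{n=1}^N(e_n,\mu_n-\overline\mu_N)_B\le0$. By \eqref{three} this sum telescopes, and we obtain
\begin{equation}\label{sum}
\sum_{n=1}^N\|e_n\|_B^2\le\|\mu_0-\overline\mu_N\|_B^2 .
\end{equation}
Since $\mathcal C$ is bounded, $e_n\to0$. Let $\mu_*\in\mathcal C$ be the limit of a subsequence. Letting $k\to\infty$ along it in \eqref{pair} gives $(e_n,\mu_n-\mu_*)_B\le0$. By \eqref{three}, $\|\mu_n-\mu_*\|_B$ is nonincreasing, so the whole sequence converges to $\mu_*$. Passing to the limit in \eqref{vi} proves \eqref{opt}.

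With $\nu=(f_*,q)$, inequality \eqref{opt} says that $p_*$ maximizes $(\nabla f_*,q)_\Omega$ over $q\in\mathcal B_1$. By \eqref{dual}, $(\nabla f_*,p_*)_\Omega=TV(f_*)$ and $(\nabla g,p_*)_\Omega\le TV(g)$ for all $g\in\mathcal V_1^h$. Hence $p_*\in\partial TV(f_*)$. For $g\in F_{ad}^h$ we expand the square in $J^h(g)$ and use \eqref{adj}, and then \eqref{opt} with $\nu=(g,p_*)$:
\[
J^h(g)-J^h(f_*)\ge(u_a^h(f_*),g-f_*)_\Omega+\rho(\nabla(g-f_*),p_*)_\Omega\ge0 .
\]

(ii) For $k=n+1$, inequality \eqref{pair} reads $\|e_{n+1}\|_B^2\le(e_n,e_{n+1})_B$, so $\|e_n\|_B$ is nonincreasing. Since $\overline\mu_N\to\mu_*$, inequality \eqref{sum} gives
\[
(n+1)\|e_{n+1}\|_B^2\le\sum_{k=1}^\infty\|e_k\|_B^2\le\|\mu_0-\mu_*\|_B^2 .\qedhere
\]
\end{proof}

\end{document}
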